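# Lower Bounds for Differential Privacy on Affine Manifolds: The Diophantine Cost of Undamped Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error with which the output of an observable $n$-dimensional linear system can be released over $T$ steps under the manifold adjacency of Ren, Wang, Yuan and Shi. We fix $n\ge2$, the privacy parameters and a public input, and assume that the system is undamped, meaning that its matrix is similar to an orthogonal one. For such systems, the noise rule those authors propose for cloud-based control does not grow with $T$. We show that no rule of this kind is valid unless the matrix has finite order. For every undamped matrix of infinite order and almost every choice of state coordinates, every differentially private mechanism has worst-case root-mean-square error at least $T^{n-1-o(1)}$ for infinitely many $T$. The bound holds for all large $T$ if some eigenvalue has an angle of Diophantine type one, as almost all angles do. Known results on circuit imbalance give only order $T$. The exponent $n-1$ is exact, in almost all coordinates, for systems with a single frequency of type one. For a simple spectrum of consecutive harmonics of an angle of type $\omega$, the upper growth exponent is exactly $(n-1)\omega$ in almost all coordinates. For almost all independent frequencies we prove a polynomial upper bound and leave the exact exponent open.

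## 1 Introduction

Measurements sent from a physical system to a remote controller can reveal the state of that system. Differential privacy [2] limits this disclosure by requiring adjacent inputs to produce similar output distributions. Its cost in accuracy depends on which inputs are declared adjacent.

State trajectories pose a particular difficulty, since changing one entry of a trajectory forces other entries to change. Ren, Wang, Yuan and Shi [1] address this with an adjacency relation adapted to affine manifolds. One selects a set of entries that parametrizes the manifold, moves one of them by at most $\mu$, and holds the others fixed. They characterize the Gaussian and Laplace mechanisms that are private under this relation. For a linear system with matrix $A$, they propose noise calibrated to the columns of $A^{-t}$, $0\le t<T$.

This proposal suggests that undamped systems, for which $A^t$ and $A^{-t}$ stay bounded, can be protected at a cost independent of the horizon. Two features of the adjacency relation stand in the way.

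- A parametrizing set may contain entries taken at different times. The calibration in [1] accounts only for sets taken at a single time.
- Up to a common time shift there are on the order of $T^{n-1}$ candidate sets. The nonsingular one closest to being singular determines the noise.

We determine the effect of these sets on every mechanism, additive or not. The contributions are as follows.

(i) For every undamped matrix of infinite order, in almost all state coordinates, the optimal error is at least $T^{n-1-o(1)}$ along a sequence of horizons. If an eigenvalue has an angle of Diophantine type one, this holds for all large horizons (Theorem 1). One irrationally rotating mode suffices, even if all other modes are constant.

(ii) The exponent $n-1$ cannot be increased in any dimension. In almost all coordinates it is attained by single-frequency systems and by simple harmonic spectra, when the angle has type one. For the harmonic spectra we find the upper exponent for every irrational angle (Theorem 2). For almost all independent frequencies the growth is polynomial (Theorem 3).

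(iii) The privacy guarantee of [1, Theorem 3] fails for the adjacency of [1, Definition 4], already when $n=T=2$. By (i), it cannot be restored at comparable accuracy by changing the mechanism.

**Related Work.** Differential privacy for dynamical systems was developed by Le Ny and Pappas [3]. Public constraints on the data appear in Blowfish privacy [4] and subspace differential privacy [5]. Our reduction from error to sensitivity is a standard two-point argument; see [6] for the geometric approach to such bounds.

For undamped systems, the sensitivity studied here is comparable to the circuit imbalance [7] of the matrix listing all state samples. Dadush et al. [8] proved that, in fixed rank, circuit imbalance grows at least linearly with the number of nonparallel columns. Kroeker and Lund [9] improved the dependence on the rank. To our knowledge these are the strongest earlier results that apply to our problem, and they give a lower bound of order $T$ (Remark 1).

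Recovery of a state from irregular samples is studied in [10, 11]. Diophantine type is known to govern small values of linear recurrences [12]. Our second-moment estimate adapts the energy and transversality method of Marstrand, Kaufman, and Peres and Schlag [13, 14, 15] to determinants sampled along an orbit.

**Paper Organization.** Section 2 defines the problem. Section 3 states the lower bound, and Section 4 states the upper bounds. Section 5 treats the consequences for cloud-based control, and Section 6 concludes. The proofs are in the Appendices.

**Notation.** We write $e_i$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_{\mathbb T}$ for the distance from a real number $x$ to $\mathbb Z$. The planar rotation by $\theta$ is $\mathrm{Rot}(\theta)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of the horizon. "Almost every" refers to Lebesgue measure.

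## 2 Problem Definition

### 2.1 Trajectory Manifolds and Adjacency

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad 0\le t<T,$$
where $x(t)\in\mathbb R^n$ and $T\ge n\ge2$. The matrix $A$ is invertible, the pair $(C,A)$ is observable, and the input sequence is fixed and public. The trajectories $\mathbf x=(x(0),\dots,x(T-1))$ form an affine manifold $\{\mathbf D\mathbf x+\mathbf b=0\}$, parametrized by $x(0)$. Let $\mathbf y(\mathbf x)$ denote the stacked output.

A *pattern* is a list $S=((i_1,t_1),\dots,(i_n,t_n))$ of distinct pairs with $1\le i_a\le n$ and $0\le t_a<T$. Let $G_S$ be the matrix whose $a$-th row is $e_{i_a}^\top A^{t_a}$. We call $S$ *admissible* if $G_S$ is invertible.

The columns of $\mathbf D$ outside $S$ form a nonsingular matrix exactly when no nonzero vector of $\ker\mathbf D$ vanishes on $S$, that is, when $S$ is admissible. Definition 4 of [1] therefore takes the following form.

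**Definition 1.** Two trajectories are *$\mu$-adjacent* if, for some admissible pattern, they agree at $n-1$ of its entries and differ by at most $\mu$ at the remaining one. Equivalently,
$$x(0)-x'(0)=c\,G_S^{-1}e_a\quad\text{for some admissible $S$, some $a$, and some } |c|\le\mu .$$
A randomized map $\mathscr M$ is *$(\epsilon,\delta)$-differentially private* if
$$\mathbb P(\mathscr M(\mathbf x)\in E)\le e^\epsilon\,\mathbb P(\mathscr M(\mathbf x')\in E)+\delta$$
for all adjacent $\mathbf x,\mathbf x'$ and all measurable $E$.

The *sensitivity* is
$$\Delta_T(A)=\max\{\|G_S^{-1}e_a\|: S\text{ admissible},\ 1\le a\le n\}.$$
It is nondecreasing in $T$.

### 2.2 Undamped Systems: A Motivating Example

We call $A$ *undamped* if $A=PRP^{-1}$ with $R$ orthogonal. The matrix $R$ fixes the dynamics, and $P$ fixes the coordinates in which the state is recorded. Such a matrix has infinite order exactly when it has an eigenvalue $e^{\mathrm i\theta}$ with $\theta/\pi$ irrational.

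**Example 1.** Let $A=\mathrm{Rot}(\theta)$ with $\theta/\pi$ irrational. The vectors $e_i^\top A^t$ have unit length. Two of them, taken $u$ steps apart, have determinant $\pm\sin u\theta$ or $\pm\cos u\theta$. Hence
$$\Delta_T(A)=\max_{0<u<T}\max\left\{\frac1{|\sin u\theta|},\frac1{|\cos u\theta|}\right\}.\tag{1}$$
Two of the $T$ angles $t\theta$ lie within $\pi/T$ of each other modulo $\pi$, so $\Delta_T\ge T/\pi$. In contrast, patterns taken at a single time contribute only $1$. $\square$

Formula (1) involves the quality of rational approximations to $\theta/\pi$. When this number is irrational, the *type* of $\theta$ is
$$\omega(\theta)=\limsup_{u\to\infty}\frac{\log(1/\|u\theta/\pi\|_{\mathbb T})}{\log u}\in[1,\infty].$$
Almost every angle has type one, and every value in $[1,\infty]$ occurs. The type is unchanged when $\theta$ is multiplied by a nonzero rational number.

### 2.3 The Optimal Error

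Fix $\epsilon>0$, $0\le\delta<1$ and $\mu>0$. The optimal root-mean-square error per sample is
$$\mathcal E_T=\inf_{\mathscr M}\ \sup_{\mathbf x}\Big(\frac1T\,\mathbb E\|\mathscr M(\mathbf x)-\mathbf y(\mathbf x)\|^2\Big)^{1/2}.$$
The infimum is over all $(\epsilon,\delta)$-differentially private mechanisms, including nonlinear and noncausal ones. We measure growth by
$$\gamma_-(A)=\liminf_{T\to\infty}\frac{\log\Delta_T(A)}{\log T},\qquad \gamma_+(A)=\limsup_{T\to\infty}\frac{\log\Delta_T(A)}{\log T}.$$

## 3 Lower Bounds on Trajectory Manifolds

### 3.1 Error and Sensitivity

**Proposition 1.** *If $A$ is undamped and $(C,A)$ is observable, then $\mathcal E_T\asymp\mu\Delta_T(A)$, with constants depending only on $A,C,\epsilon,\delta$. The upper bound is attained by releasing*
$$\hat y(t)=y(t)+\sigma CA^t\eta,\qquad \sigma=\sqrt n\,\mu\Delta_T(A)/\epsilon,\tag{2}$$
*where $\eta\in\mathbb R^n$ has independent standard Laplace entries.*

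Thus $\gamma_-$ and $\gamma_+$ are the growth exponents of the optimal error, for every observable output. Mechanism (2) has the structured form introduced in [1], with a different scale.

**Remark 1.** Let $A$ be undamped. If $A$ has finite order, only finitely many matrices $G_S$ occur, so $\Delta_T$ is bounded.

Suppose $A$ has infinite order. Then for some $i$ the vectors $e_i^\top A^t$, $t\ge0$, are pairwise nonparallel. Indeed, $e_i^\top A^u=c\,e_i^\top$ with $u\ge1$ forces $c=\pm1$, and such a relation for every $i$ would give finite order. The circuit imbalance of the family $\{e_i^\top A^t: i\le n,\ t<T\}$ is
$$\kappa_T=\max_{i,t,S,a}|e_i^\top A^tG_S^{-1}e_a|\asymp\Delta_T .$$
A real matrix of rank $r$ with nonzero, pairwise nonparallel columns and circuit imbalance $\kappa$ has $O(r^2\kappa)$ columns [9], and deleting columns does not increase $\kappa$. Hence $\Delta_T\gtrsim T$.

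### 3.2 Generic State Coordinates

Our main result raises the exponent from $1$ to $n-1$.

**Theorem 1.** *Let $n\ge2$, and let $R$ be an orthogonal $n\times n$ matrix with an eigenvalue $e^{\mathrm i\theta}$, where $\theta/\pi$ is irrational. For almost every $P$, the matrix $A=PRP^{-1}$ satisfies*
$$\gamma_+(A)\ge n-1,\qquad \gamma_-(A)\ge\frac{n-1}{\omega(\theta)} .$$
*In particular, if $\omega(\theta)=1$, then $\mathcal E_T\ge\mu T^{\,n-1-o(1)}$ as $T\to\infty$, for every $C$ such that $(C,A)$ is observable.*

No assumption is made on the other eigenvalues of $R$. They may be repeated, roots of unity, or arbitrarily close to resonance with $\theta$.

The proof samples each state coordinate once, at its own time. This produces $T^{n-1}$ determinants, and we show that they are spread finely enough for one to fall within roughly $T^{1-n}$ of zero. A deterministic sign change first gives many moderately small determinants. A second-moment estimate then transfers this information to the fine scale.

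## 4 Sharpness of the Exponent

### 4.1 Single Frequencies and Harmonic Spectra

**Theorem 2.** *Let $\theta/\pi$ be irrational. Let $R$ be an orthogonal $n\times n$ matrix whose distinct eigenvalues are*
$$e^{\mathrm i(2k-d-1)\theta},\qquad k=1,\dots,d,$$
*where $d\ge2$ and either $d=n$ or $d\le3$. For almost every $P$, the matrix $A=PRP^{-1}$ has the following properties.*

*(i) $\gamma_+(A)\le(n-1)\,\omega(\theta)$.*

*(ii) If $d=n$, then $\gamma_+(A)=(n-1)\,\omega(\theta)$.*

*(iii) If $\omega(\theta)=1$, then $\Delta_T(A)=T^{\,n-1+o(1)}$.*

The case $d\le3$ covers every system whose eigenvalues are one irrationally rotating conjugate pair and possibly $1$, with arbitrary multiplicities. The case $d=n$ includes generators of periodic signals with consecutive harmonics. Part (iii) shows that Theorem 1 is sharp in every dimension. By part (ii), every value in $[n-1,\infty]$ occurs as an upper exponent.

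**Example 2.** Let $n\ge3$ and $R=\mathrm{Rot}(\theta)\oplus I_{n-2}$ with $\omega(\theta)=1$. For $A=R$, an admissible pattern contains one sample of each constant coordinate and two samples from the rotating plane. Formula (1) still holds, and gives $\Delta_T=T^{1+o(1)}$.

For almost every $P$, however close to the identity, Theorem 2 with $d=3$ and angle $\theta/2$ gives $\Delta_T(PRP^{-1})=T^{n-1+o(1)}$. So "almost every" cannot be replaced by "every" in Theorem 1. $\square$

### 4.2 Independent Frequencies

**Theorem 3.** *Let $n\ge2$ and $m=\lfloor n/2\rfloor$. Let $R=\mathrm{Rot}(\theta_1)\oplus\dots\oplus\mathrm{Rot}(\theta_m)$, with an additional diagonal entry $1$ if $n$ is odd. For almost every $(\theta_1,\dots,\theta_m,P)$, the matrix $A=PRP^{-1}$ satisfies*
$$n-1\le\gamma_-(A)\le\gamma_+(A)\le n^2(n-1).$$

For $n\le3$, Theorem 2 gives the exact value $n-1$. For $n\ge4$ we have not closed the gap in Theorem 3.

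## 5 Consequences for Cloud-based Control

Let $\delta>0$, and let $\sigma_0$ be the least standard deviation that makes the scalar Gaussian mechanism of sensitivity $\mu$ private at level $(\epsilon,\delta)$. Theorem 3 of [1] asserts that the output noise $CA^t\sqrt\Sigma\,\eta$, with $\eta$ standard Gaussian, is private whenever
$$\Sigma\succeq\sigma_0^2\,(A^{-t}e_k)(A^{-t}e_k)^\top\qquad(1\le k\le n,\ 0\le t<T).\tag{3}$$
The proof there lists only the $T$ patterns taken at a single time.

**Example 3.** Take $n=T=2$, $C=(1,0)$, and $A=\mathrm{Rot}(\theta)$ with $\cos\theta=4/5$ and $\sin\theta=3/5$. Then $\Sigma=\sigma_0^2I$ satisfies (3), and the released output determines $x(0)+\sigma_0\eta$. The pattern $((1,0),(1,1))$ gives adjacent trajectories whose initial states are $5\mu/3$ apart. This exceeds $\mu$, so the mechanism is not $(\epsilon,\delta)$-private, by the exact Gaussian condition of [1, Theorem 1]. $\square$

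For any undamped $A$, condition (3) is met by $\Sigma=\sigma^2I$ with $\sigma$ independent of $T$. If $A$ has infinite order, then $\Delta_T\to\infty$. The total variation distance between the outputs of the worst adjacent pair therefore tends to $1$. Under the hypotheses of Theorem 1 with $\omega(\theta)=1$, every valid mechanism has mean-square error larger than that of this calibration by a factor of at least $T^{2(n-1)-o(1)}$.

The general characterizations in [1, Theorems 1 and 2] range over all patterns and are unaffected. So are the numerical experiments of [1], whose manifolds come from scalar recursions.

Error independent of the horizon can be recovered for undamped systems by weakening the privacy requirement. One may admit only single-time patterns, or require every entry of $\mathbf x-\mathbf x'$ to be at most $\mu$ in modulus. In both cases $\|x(0)-x'(0)\|\lesssim\mu$, so (2) is private with a fixed $\sigma$.

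## 6 Conclusions

Under manifold adjacency, the cost of protecting an undamped system depends on the arithmetic of its frequencies and on its state coordinates. For matrices of infinite order in generic coordinates, the upper growth exponent is at least $n-1$, and this value is attained in every dimension. It remains open whether $n-1$ is the exact exponent for almost all independent frequencies when $n\ge4$. Systems with Jordan blocks, such as chains of integrators, are not covered here.

## Appendix A. Proof of Proposition 1

Let $O_T=[C;CA;\dots;CA^{T-1}]$. Observability and the boundedness of $A^{t}$ and $A^{-t}$ give
$$\sum_{t=s}^{s+n-1}\|CA^tv\|^2\asymp\|A^sv\|^2\asymp\|v\|^2,$$
uniformly in $s$. Hence $\|O_Tv\|^2\asymp T\|v\|^2$ for $T\ge n$.

*Lower bound.* Choose adjacent trajectories with $\|x(0)-x'(0)\|=\mu\Delta_T$. The distance $2r$ between their outputs satisfies $r\asymp\sqrt T\mu\Delta_T$. Let $E$ be the open ball of radius $r$ about $\mathbf y(\mathbf x)$. Privacy gives
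$$\mathbb P(\mathscr M(\mathbf x)\notin E)+e^\epsilon\,\mathbb P(\mathscr M(\mathbf x')\in E)\ge1-\delta .$$
On one of the two inputs, the error is therefore at least $r$ with probability at least $(1-\delta)/(1+e^\epsilon)$.

*Upper bound.* The output (2) is a function of $x(0)+\sigma\eta$ and the public input. The map $\mathbf x\mapsto x(0)$ has $\ell_1$-sensitivity at most $\sqrt n\mu\Delta_T$, so (2) is $(\epsilon,0)$-private [2]. Its mean-square error per sample is $T^{-1}\sigma^2\,\mathbb E\|O_T\eta\|^2\lesssim\sigma^2$. $\square$

## Appendix B. Proof of Theorem 1

### B.1 Preliminaries

Put $U=R^\top$, and let $p_1,\dots,p_n$ be the rows of $P$, viewed as vectors. For $s\in\mathbb Z^n$, let $s\cdot P$ be the matrix with rows $U^{s_i}p_i$. The pattern $S=((1,t_1),\dots,(n,t_n))$ has $G_S=(t\cdot P)P^{-1}$.

Let $w(P)$ be the vector of cofactors of the last row. It depends only on $p_1,\dots,p_{n-1}$, is orthogonal to them, and satisfies $\det P=\langle w(P),p_n\rangle$. If $0\le t_i<H$ for all $i$ and $\det(t\cdot P)\ne0$, then $G_S^{-1}e_n=Pw(t\cdot P)/\det(t\cdot P)$. Hence
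$$\Delta_H(A)\ge\frac{\|w(t\cdot P)\|}{\|P^{-1}\|\,|\det(t\cdot P)|}.\tag{4}$$

For $n=2$, the $T$ vectors $U^tp_1$ are pairwise nonparallel and have equal length. Two of the lines they span meet at an angle of at most $\pi/T$. The corresponding pattern gives $\Delta_T\gtrsim T$ for every invertible $P$, which proves the theorem. From now on $n\ge3$.

Give $P$ independent standard Gaussian entries. This law has the same null sets as Lebesgue measure, and it is preserved by each map $P\mapsto s\cdot P$. Almost surely $\det(t\cdot P)\neq0$ for all $t\in\mathbb Z^n$.

Let $T_k$ be the denominators of the continued-fraction convergents of $\theta/\pi$. We use three standard facts [16]:

- The sequence $T_k$ grows at least geometrically.
- The points $u\theta/\pi$, $0\le u<T_k$, are pairwise at least $1/(2T_k)$ apart modulo $1$.
- $\limsup_k\log T_{k+1}/\log T_k=\omega(\theta)$.

If the points $u\theta/\pi$, $0\le u<T$, are pairwise at least $\varrho$ apart modulo $1$, then ordering them by distance from $0$ gives, for fixed $0<b<1$,
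$$\sum_{0<|u|<T}|\sin u\theta|^{-b}\lesssim\sum_{l=1}^T(l\varrho)^{-b}\lesssim\varrho^{-b}T^{1-b}.\tag{5}$$
For $T=T_k$, the right side is $O(T)$.

In the rest of this appendix, $T=T_k$, $N=T^{n-1}$, and $\mathcal S=\{0,\dots,T-1\}^{n-1}\times\{0\}$.

### B.2 Two Technical Lemmas

**Lemma 1.** *Let $s,s'\in\mathcal S$, and let $\alpha$ be the angle between the lines spanned by $w(s\cdot P)$ and $w(s'\cdot P)$. Let $J$ be a set of $j\in\{1,2\}$ indices at which $s$ and $s'$ differ. For $0<b<1$,*
$$\mathbb E(\sin\alpha)^{-jb}\lesssim\prod_{i\in J}|\sin((s_i'-s_i)\theta)|^{-b},$$
*with a constant depending only on $n$ and $b$.*

*Proof.* Put $u=s'-s$. By invariance we may compare $w(P)$ with $w(u\cdot P)$. Let $\nu$ be a unit normal to the hyperplane $\mathcal H$ spanned by $p_1,\dots,p_{n-1}$. For $i<n$, the vector $U^{u_i}p_i$ is orthogonal to $w(u\cdot P)$. Therefore
$$\sin\alpha\ge|\langle U^{-u_i}\nu,\ p_i/\|p_i\|\rangle|.\tag{6}$$

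We use the linear Blaschke–Petkantschin formula [17, Theorem 7.2.1] in the following form. The hyperplane $\mathcal H$ is uniformly distributed. Given $\mathcal H$, the tuple $(p_1,\dots,p_{n-1})$ has density $c_n|\det_{\mathcal H}(p_1,\dots,p_{n-1})|$ relative to independent standard Gaussian vectors in $\mathcal H$.

By Hadamard's inequality, this density is at most $c_n\prod_i\|p_i\|$. The length and direction of a Gaussian vector are independent. Thus, at the cost of a constant factor in conditional expectations, we may treat the directions $p_i/\|p_i\|$ as independent and uniform on the unit sphere of $\mathcal H$.

For such a direction $q$, since $\dim\mathcal H\ge2$ and $b<1$,
$$\mathbb E|\langle y,q\rangle|^{-b}=c_{n,b}\operatorname{dist}(y,\mathbb R\nu)^{-b}.$$
Let $\Pi$ be the orthogonal projection onto a plane on which $U$ acts as a rotation by $\pm\theta$. It commutes with $U$, so
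$$\operatorname{dist}(U^{-u_i}\nu,\mathbb R\nu)\ge\operatorname{dist}(U^{-u_i}\Pi\nu,\mathbb R\Pi\nu)=\|\Pi\nu\|\,|\sin u_i\theta| .$$
Multiplying (6) over $i\in J$ now gives
$$\mathbb E\big[(\sin\alpha)^{-jb}\mid\mathcal H\big]\lesssim\|\Pi\nu\|^{-jb}\prod_{i\in J}|\sin u_i\theta|^{-b}.$$
Finally, $\mathbb E\|\Pi\nu\|^{-jb}<\infty$, because $\Pi$ has rank two and $jb<2$. $\square$

Let $\phi_h=(2h)^{-1}\mathbf 1_{[-h,h]}$. For a cutoff $0<\tau\le1$, define
$$Y_h(P)=\frac1N\sum_{s\in\mathcal S}\phi_h(\det(s\cdot P))\,\mathbf 1\{\|w(s\cdot P)\|\ge\tau\}.$$
This is the empirical density of the determinants near zero, at resolution $h$.

**Lemma 2.** *Let $\zeta=1/(2n)$. For $0<\beta\le h\le1$,*
$$\mathbb E|Y_\beta-Y_h|^2\lesssim\tau^{-3}\Big(\frac1{\beta N}+\frac{\beta^{-\zeta}}T+h^\zeta\Big),$$
*with a constant depending only on $n$.*

*Proof.* The function $\psi=\phi_\beta-\phi_h$ is supported in $[-h,h]$ and satisfies
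$$\int\psi=0,\qquad\int|\psi|\le2,\qquad|\psi|\le\frac1{2\beta}.$$
Expand the square as $N^{-2}$ times a sum over pairs $s,s'$, and condition on $p_1,\dots,p_{n-1}$. Write $w=w(s\cdot P)$ and $w'=w(s'\cdot P)$. Only terms with $\|w\|,\|w'\|\ge\tau$ remain. Since $s_n=s'_n=0$, each has the form
$$I=\mathbb E_{p_n}\big[\psi(\langle w,p_n\rangle)\,\psi(\langle w',p_n\rangle)\big].$$
The variable $\langle w,p_n\rangle$ has density at most $1/\tau$, so
$$|I|\le(\beta\tau)^{-1}.\tag{7}$$

If $s\ne s'$, then $\sin\alpha>0$ almost surely by Lemma 1. The two inner products have a joint Gaussian density $\rho$, with
$$\rho(0)\le(2\pi\tau^2\sin\alpha)^{-1}.$$
Their covariance matrix has least eigenvalue at least $\tau^2(1-|\cos\alpha|)\ge\tau^2\sin^2\alpha/2$. On $[-h,h]^2$ we therefore have
$$|\rho-\rho(0)|\le\rho(0)\min\{1,\ 2h^2/(\tau\sin\alpha)^2\}.$$
As $\int\psi=0$, we may subtract $\rho(0)$ inside the integral defining $I$. This yields
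$$|I|\le\frac1{\tau^2\sin\alpha}\min\Big\{1,\frac{2h^2}{(\tau\sin\alpha)^2}\Big\}.\tag{8}$$

We now sum over three kinds of pairs.

*Equal tuples.* By (7), these contribute at most $(\beta\tau N)^{-1}$.

*Tuples differing at exactly one index.* Interpolating (7) and (8) gives
$$|I|\le\tau^{-2}\beta^{-\zeta}(\sin\alpha)^{-(1-\zeta)}.$$
Apply Lemma 1 with $j=1$ and $b=1-\zeta$, followed by (5). The contribution is $O(\tau^{-2}\beta^{-\zeta}T/N)$, and $T/N\le1/T$ because $n\ge3$.

*Tuples differing at two or more indices.* From (8),
$$|I|\le2\tau^{-3}h^\zeta(\sin\alpha)^{-(1+\zeta)}.$$
Apply Lemma 1 at two of these indices with $b=(1+\zeta)/2$. For fixed $s$, (5) bounds the sum over each of the two indices by $O(T)$. The other $n-3$ indices have $T^{n-3}$ choices. The contribution is $O(\tau^{-3}h^\zeta)$. $\square$

### B.3 Small Determinants at a Coarse Scale

Fix $0<\xi<1$ and put $h=T^{-\xi/(2n)}$. We first find a power of $U$ that is close to the identity, but not too close.

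Divide the unit circle into $K$ equal arcs. Classify the integers $0\le t<T$ by the arcs containing $\lambda_1^t,\dots,\lambda_n^t$, where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $U$. Some class has at least $T/K^n$ members. If $r$ is a difference of two members, every eigenvalue of $U^r$ has argument at most $2\pi/K$ in modulus.

Take $K=\lfloor T^{\xi/n}\rfloor$, so that the class has at least $T^{1-\xi}$ members. The corresponding points $t\theta/\pi$ are $1/(2T)$-separated modulo $1$. For large $k$, two members therefore have a difference $0<r<T$ with $\|r\theta/\pi\|_{\mathbb T}\ge T^{-\xi}/8$.

Let $\ell$ be the largest modulus of an argument of an eigenvalue of $U^r$, with arguments taken in $(-\pi,\pi]$. Put $L=\lfloor\pi/\ell\rfloor$. Then
$$T^{-\xi}/8\le\ell\lesssim T^{-\xi/n},\qquad\|U^r-I\|\le\ell,\qquad|\det(I+U^{Lr})|\le2^{n-1}\ell .\tag{9}$$
The last inequality holds because $U^{Lr}$ has an eigenvalue within $\ell$ of $-1$. Note that $r$ and $L$ do not depend on $P$, and that $\ell/h\to0$.

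Define
$$\bar Y_h(P)=\frac1{2^n(L+1)}\sum_{\sigma\in\{0,1\}^n}\sum_{j=0}^LY_h((jr\sigma)\cdot P).$$
Define $\bar Y_\beta$ in the same way from $Y_\beta$. Let $\bar Y_h^\circ$ be $\bar Y_h$ with the cutoff on $\|w\|$ removed.

**Lemma 3.** *For every invertible $P$, we have $\liminf_{k\to\infty}\bar Y_h^\circ(P)>0$.*

*Proof.* Put $\Lambda=n\prod_i\|p_i\|$. Consider any matrix with the same row lengths as $P$. If each row is moved by an orthogonal matrix within distance $a$ of $I$, the determinant changes by at most $\Lambda a$. This follows from multilinearity and Hadamard's inequality.

Apply the classification above with a fixed number $K_0\ge4\pi\Lambda/|\det P|$ of arcs. Subtracting the least member of a largest class shows that at least $T/K_0^n$ integers $0\le t<T$ satisfy $\|U^t-I\|\le2\pi/K_0$. Hence a fraction at least $K_0^{-n(n-1)}$ of the tuples $s\in\mathcal S$ satisfy
$$|\det(s\cdot P)|\ge|\det P|/2 .$$

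Fix such an $s$, and put $Q=s\cdot P$. Multilinearity gives
$$\sum_{\sigma\in\{0,1\}^n}\det((Lr\sigma)\cdot Q)=\det(I+U^{Lr})\det Q .$$
The term $\sigma=0$ equals $\det Q$. By (9), the right side has modulus at most $|\det Q|/2$ for large $k$. So for some $\sigma$, the determinant $\det((Lr\sigma)\cdot Q)$ has sign opposite to that of $\det Q$, and modulus at least $2^{-n-2}|\det P|$.

For large $k$, the sequence $\det((jr\sigma)\cdot Q)$, $0\le j\le L$, thus passes from one side of $[-h,h]$ to the other. Its steps have size at most $\Lambda\ell\le h$. At least $h/(\Lambda\ell)$ of its terms lie in $[-h,h]$, and so
$$\sum_{j=0}^L\phi_h\big(\det((jr\sigma)\cdot Q)\big)\ge\frac1{2\Lambda\ell}.$$
The shifts commute, and $L+1\le2\pi/\ell$. Averaging over $s$ gives
$$\bar Y_h^\circ(P)\ge\frac{K_0^{-n(n-1)}}{2^{n+2}\pi\Lambda}$$
for all large $k$. $\square$

### B.4 Completion of the Proof

Choose
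$$\tau=h^{\zeta/4},\qquad\beta=T^{\xi}/N .$$
Then $\beta\le h$, $\tau^{-3}\le T^{\xi/4}$, $\beta^{-\zeta}\le T^{1/2}$ and $\tau^{-3}h^\zeta=\tau$. Lemma 2, invariance of the Gaussian law and Minkowski's inequality give
$$\mathbb E|\bar Y_\beta-\bar Y_h|^2\lesssim T^{-3\xi/4}+T^{-1/4}+\tau .\tag{10}$$

Next we remove the cutoff at the coarse scale. By Gram–Schmidt, $\|w(P)\|$ is a product of independent chi variables with $2,\dots,n$ degrees of freedom. Thus $\mathbb E\|w(P)\|^{-3/2}<\infty$. Conditioning on the first $n-1$ rows gives
$$\mathbb E|\bar Y_h^\circ-\bar Y_h|\le\mathbb E\big[\|w\|^{-1}\mathbf 1\{\|w\|<\tau\}\big]\lesssim\tau^{1/2}.\tag{11}$$

The cutoff $\tau$ is a fixed negative power of $T_k$, and $T_k$ grows geometrically. Hence (10) and (11) imply
$$\sum_k\mathbb E|\bar Y_\beta-\bar Y_h^\circ|<\infty .$$
Almost surely the difference tends to zero. By Lemma 3, almost surely $\bar Y_\beta>0$ for all large $k$.

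For each such $k$, some $t=s+jr\sigma$ satisfies
$$0<|\det(t\cdot P)|\le\beta,\qquad\|w(t\cdot P)\|\ge\tau .$$
Its entries are nonnegative and smaller than $(L+1)T\le H_k$, where $H_k=\lceil27T_k^{1+\xi}\rceil$. By (4), almost surely
$$\Delta_{H_k}(A)\ge\frac{\tau}{\|P^{-1}\|\beta}\ge T_k^{\,n-1-2\xi}\quad\text{for all large }k .$$

This gives $\gamma_+\ge(n-1-2\xi)/(1+\xi)$. For $H_k\le H<H_{k+1}$ we have $\Delta_H\ge\Delta_{H_k}$, so also
$$\gamma_-\ge\frac{n-1-2\xi}{(1+\xi)\,\omega(\theta)} .$$
Let $\xi\to0$ along a sequence. The statement about $\mathcal E_T$ follows from Proposition 1. $\square$

## Appendix C. Proof of Theorem 2

### C.1 A Technical Lemma

**Lemma 4.** *Let $\Phi\ne0$ be a polynomial with complex coefficients in finitely many real variables $x_j$, complex variables $z_j$, and their conjugates $\bar z_j$. Suppose it has degree at most one in each of $x_j$, $z_j$ and $\bar z_j$. Let $[\Phi]$ be the largest modulus of a coefficient. For $0<b<1$ and $M\ge1$, the integral of $|\Phi|^{-b}$ over the set where all variables have modulus at most $M$ is $O([\Phi]^{-b})$. The constant depends only on $b$, $M$ and the number of variables.*

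*Proof.* First take one complex variable, viewed as a point $z\in\mathbb R^2$. The real or imaginary part of $\Phi$ has the form
$$\Phi_0=c_0+\langle c_1,z\rangle+c_2\|z\|^2,\qquad\max\{|c_0|,\|c_1\|,|c_2|\}\gtrsim[\Phi].$$
Normalize this maximum to be $1$. We claim that the set $\{\|z\|\le M,\ |\Phi_0|\le y\}$ has area $O(y)$.

- If $|c_2|\ge1/(16M^2)$, the set lies in an annulus or disc of area at most $2\pi y/|c_2|$.
- If $|c_2|<1/(16M^2)$ and $\|c_1\|\ge1/(4M)$, the derivative of $\Phi_0$ in the direction of $c_1$ is at least $1/(8M)$ on the disc. The claim follows by integrating along that direction.
- Otherwise $|c_0|=1$, and $|\Phi_0|\ge1/2$ on the disc.

The area bound gives the integral bound, since $b<1$. The case of one real variable is the same argument with $c_2=0$.

In general, expand $\Phi$ in one variable. Among the resulting coefficient polynomials, let $\Phi_1$ be one that contains a largest coefficient of $\Phi$. The integral over the chosen variable is $O(|\Phi_1|^{-b})$, and $[\Phi_1]=[\Phi]$. Induction completes the proof. $\square$

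### C.2 Expansion of the Determinant

This subsection applies to any orthogonal $R$. Write $R=W\operatorname{diag}(\lambda_1,\dots,\lambda_n)W^*$, where $W$ is unitary and its columns are real or occur in conjugate pairs. Put $Z=PW=(z_{ic})$. The entries of the real columns of $Z$, together with those of one column from each conjugate pair, are linear coordinates for $P$.

For a pattern $S$, let
$$M_S=(z_{i_ac}\lambda_c^{t_a})_{a,c},\qquad\text{so that}\qquad G_S=M_SW^*P^{-1}.$$
A common shift of all times multiplies $M_S$ on the right by a unitary diagonal matrix. It therefore preserves $|\det M_S|$ and each $\|M_S^{-1}e_a\|$.

Call a list of $n$ distinct pairs *normalized* if $t_n=0$, all $|t_a|<T$, and $\det M_S$ is not identically zero as a function of $P$. After reordering and shifting patterns, we obtain
$$\Delta_T(A)\le\|P\|X_T,\qquad X_T=\max_{S\text{ normalized}}\|M_S^{-1}e_n\|.\tag{12}$$

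Suppose that $\int X_T^b\,dP\lesssim T^a$ on every bounded set. Markov's inequality and the Borel–Cantelli lemma along $T=2^k$, together with monotonicity in $T$, then give
$$\gamma_+(A)\le a/b\quad\text{for almost every }P.\tag{13}$$

Let $I_i=\{a:i_a=i\}$ be the block of rows that sample coordinate $i$. Laplace expansion gives
$$\det M_S=\sum_{(K_1,\dots,K_n)}\pm\prod_{i=1}^n\Big(m(I_i,K_i)\prod_{c\in K_i}z_{ic}\Big),\qquad m(I,K)=\det(\lambda_c^{t_a})_{a\in I,\,c\in K}.\tag{14}$$
The sum is over ordered partitions of the columns with $|K_i|=|I_i|$, and empty determinants equal $1$. Different partitions give different monomials. Thus (14) is a polynomial of the kind in Lemma 4, with coefficients $\pm\prod_im(I_i,K_i)$.

### C.3 Proof of the Upper Bound

Assume $\omega=\omega(\theta)<\infty$, since otherwise (i) is trivial. Write $\lambda_c=e^{\mathrm i(2k(c)-d-1)\theta}$, and put
$$\chi_a=e^{2\mathrm it_a\theta},\qquad V(I)=\prod_{a<a'\in I}|\chi_a-\chi_{a'}|=\prod_{a<a'\in I}2|\sin((t_a-t_{a'})\theta)| .$$
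Up to a factor of modulus one, $m(I,K)$ equals $\det(\chi_a^{k(c)-1})$. This alternating polynomial is the Vandermonde determinant of the $\chi_a$ times one of finitely many polynomials. Hence
$$|m(I,K)|\lesssim V(I).\tag{15}$$

If the $k(c)$, $c\in K$, are distinct consecutive integers, then $|m(I,K)|=V(I)$. When $d\le3$, the only other nonzero case is $I=\{a,a'\}$ with exponents $k(c)$ equal to $1$ and $3$. In that case
$$|m(I,K)|=2V(I)\,|\cos((t_a-t_{a'})\theta)| .$$

For a block with two elements, let $u_i\neq0$ be the difference of its times. Every normalized pattern satisfies
$$[\det M_S]\ge\prod_iV(I_i)\prod_{|I_i|=2}|\cos u_i\theta| .\tag{16}$$
For $d=n$, this follows by partitioning the exponents into consecutive intervals. For $d\le3$, it holds for any nonzero coefficient of (14).

Now restrict $P$ to a bounded set. Expanding each cofactor of the last row as in (14) and using (15), we bound it by $O(\prod_iV(I_i\setminus\{n\}))$. Cramer's rule, (16) and Lemma 4 give, for $0<b<1$,
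$$\int\|M_S^{-1}e_n\|^b\,dP\lesssim\prod_{a\in I_{i_n}\setminus\{n\}}|\sin t_a\theta|^{-b}\prod_{|I_i|=2}|\cos u_i\theta|^{-b}.\tag{17}$$

Fix $i_1,\dots,i_n$, and sum (17) over $t_1,\dots,t_{n-1}$. Assign each sine factor to its variable $t_a$. Assign each cosine factor to one variable of its block other than $t_n$. Each variable then carries no factor, or one of
$$|\sin u\theta|^{-b},\qquad|\cos u\theta|^{-b},\qquad|\sin u\theta\cos u\theta|^{-b},$$
where $u$ is its difference from another time in the block and $0<|u|<2T$. All three are $O(|\sin2u\theta|^{-b})$. Summing first over the variables that carry a factor, we obtain
$$\int X_T^b\,dP\lesssim\Big(T+\sum_{0<|u|<2T}|\sin2u\theta|^{-b}\Big)^{n-1}.$$

For each $\xi>0$, the definition of type shows that the points $2u\theta/\pi$, $0\le u<2T$, are separated modulo $1$ by $\varrho\gtrsim T^{-\omega-\xi}$. By (5), the last display is $O(T^{(n-1)(\omega+\xi)})$. Apply (13), and let $b\to1$ and $\xi\to0$ along sequences. This proves (i).

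Part (iii) follows from (i) and Theorem 1, applied to the angle $(d-1)\theta$.

### C.4 Proof of Equality for a Simple Spectrum

Let $d=n$. For almost every $P$, all $z_{1c}$ are nonzero. For $u\ge1$, take
$$S=((1,0),(1,u),\dots,(1,(n-1)u)).$$
The numbers $\lambda_c^u$ are distinct. Thus $M_S$, which is a Vandermonde matrix times an invertible diagonal matrix, is invertible.

Let $v$ be the coefficient vector of the polynomial $(X-\lambda_1^u)^{n-1}$, so that $\|v\|\ge1$. The entries of $v^\top M_S$ are
$$z_{1c}(\lambda_c^u-\lambda_1^u)^{n-1}=O(|\sin u\theta|^{n-1}).$$
Hence $\|M_S^{-1}\|\gtrsim|\sin u\theta|^{-(n-1)}$. Since $G_S^{-1}=PWM_S^{-1}$, it follows that
$$\Delta_{(n-1)u+1}(A)\gtrsim|\sin u\theta|^{-(n-1)}.$$
The definition of type gives $\gamma_+\ge(n-1)\omega(\theta)$, including when $\omega(\theta)=\infty$. Together with (i), this proves (ii). $\square$

## Appendix D. Proof of Theorem 3

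Almost every $\theta_1$ has type one, so the lower bound follows from Theorem 1 and Fubini's theorem.

For the upper bound we use Nazarov's form of Turán's lemma [18]. There is an absolute constant $C_0$ such that, for $f(\theta)=\sum_{j=1}^Kc_je^{\mathrm in_j\theta}$ with distinct integers $n_j$, and for every $E\subset[0,2\pi]$ of positive measure,
$$\sum_j|c_j|\le(C_0/|E|)^{K-1}\sup_E|f| .$$
Applying this to sublevel sets gives
$$\int_0^{2\pi}|f|^{-b}\,d\theta\lesssim(\max_j|c_j|)^{-b}\qquad\text{whenever }b(K-1)<1,\tag{18}$$
uniformly in the frequencies $n_j$.

Use the notation of Section C.2, with $W$ chosen independently of the angles. In the definition of a normalized pattern, now require that $\det M_S$ not vanish identically in the angles and $P$ jointly. Then (12) still holds, and so does (13) with integration over the angles as well.

For a normalized pattern, some coefficient $f$ in (14) is a nonzero trigonometric polynomial in $\theta_1,\dots,\theta_m$ with integer coefficients. Its frequencies in each variable are among the differences $t_a-t_{a'}$ with $a\ne a'$, so there are at most $n(n-1)$ of them.

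Take $b=1/n^2$. Apply (18) one variable at a time, each time keeping the term that contains a largest coefficient, as in Lemma 4. That coefficient has modulus at least $1$, so $\int|f|^{-b}\lesssim1$, uniformly in the pattern.

On a bounded set of matrices $P$, the cofactors of $M_S$ are bounded. Lemma 4 therefore gives
$$\iint\|M_S^{-1}e_n\|^b\,dP\,d\theta_1\cdots d\theta_m\lesssim\int|f|^{-b}\,d\theta_1\cdots d\theta_m\lesssim1 .$$
There are $O(T^{n-1})$ normalized patterns. By (13), $\gamma_+\le n^2(n-1)$ almost everywhere. $\square$
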